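\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hank}{\mathbb{H}}
\newcommand{\cv}{\circledast}

\title{Deep Convolutional Framelets without Lifting:\\ A Proof by Unit Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep convolutional framelets expansion of Ye, Han and Cha states that a multi-channel convolutional encoder is inverted by its decoder whenever the filters and the pooling matrices form dual frames. The usual proof lifts the input to a Hankel matrix, expands that matrix in two bases, and maps the result back by a generalized inverse. We prove the theorem at full strength without lifting. By bilinearity, all dual pairs of filters produce the same output, so it is enough to test one pair. We take the unit impulses, for which the network shifts each input channel and shifts it back. The proof is one paragraph long and uses no lemma. It also gives the exact output for arbitrary linear pooling. The known reconstruction results with biases, rectified linear units and several layers follow in a few lines.
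\end{abstract}

\section{Introduction}

Convolutional encoder-decoder networks such as U-Net \cite{unet} are a standard tool for inverse problems in imaging. Ye, Han and Cha \cite{YHC} connected them with frame theory by reading the filters as a local basis and the pooling as a non-local basis. Their main theorem, the \emph{Deep Convolutional Framelets Expansion} \cite[Section~3.1]{YHC}, gives perfect reconstruction (PR) when each basis is paired with a dual. It has since been used to design networks for sparse-view CT \cite{HanYe} and to interpret denoising networks \cite{Zavala}.

The theorem grew out of the convolution framelets of Yin et al.\ \cite{Yin}. For one input channel, they expand the Hankel matrix of signal patches in two orthonormal bases and average the result along anti-diagonals. Ye et al.\ \cite{YHC} extend this to dual frames and many channels. Their proof rests on two propositions and on an appendix that constructs a generalized inverse of the Hankel lifting. The survey of Berner et al.\ \cite[Section~6.3]{Berner} also works with Hankel matrices. Ye and Sung \cite[Proposition~3]{YeSung} obtain a multi-layer version after rewriting each layer as a block matrix of convolved basis vectors. For one channel and no pooling, the tight-frame case is also known in filter learning; see Cai et al.\ \cite{Cai} and Chun and Fessler \cite[Proposition~3.1]{Chun}. Pfister and Bresler \cite{PB} study the corresponding filter banks through their polyphase matrices.

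The statement of the theorem, however, mentions only convolutions and pooling. This raises two questions:
\begin{enumerate}
\item Does its proof need any second representation of the signal or of the network?
\item What does each of the two frame conditions contribute?
\end{enumerate}
We show that no second representation is needed. The non-local frame condition cancels the pooling. The local frame condition allows the given filters to be \emph{replaced by unit impulses}, and for those the theorem says that a shift is undone by the opposite shift.

The principle behind the replacement is standard linear algebra: it is the reason why a trace can be computed in any pair of dual frames. Cancelling the pooling first is also not new, since this is done in \cite[Appendix~C]{YHC} to restate PR in the Fourier domain. Our contribution is the observation that these two facts already prove the whole theorem. We know of no earlier account that argues this way. Section~\ref{sec:compare} compares the proof with the shortest earlier one known to us.

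\subsection{Notations}

Signals lie in $\R^n$ and are indexed modulo $n$. Filters lie in $\R^d$ and are indexed by $0,\dots,d-1$. A vector $u\in\R^{pd}$ is viewed as a stack of $p$ filters $u^1,\dots,u^p$, called its blocks. The columns of a matrix carry the corresponding lower-case letter, so $\psi_j^k$ is the $k$-th block of the $j$-th column of $\Psi$. We write $1_n$ for the all-ones vector. The remaining symbols, listed in Table~\ref{tbl}, agree with \cite{YHC}.

\begin{table}[hbt]
\centering
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\
\hline
$Z\in\R^{n\times p}$ & input, with channels $z_1,\dots,z_p$\\
$\Phi,\tilde\Phi\in\R^{n\times m}$ & non-local bases ($\Phi^\top$ pools, $\tilde\Phi$ unpools)\\
$\Psi,\tilde\Psi\in\R^{pd\times q}$ & local bases (encoder and decoder filters)\\
$C\in\R^{m\times q}$ & encoder output\\
\hline
\end{tabular}
\caption{Symbols for one encoder-decoder layer.}
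\label{tbl}
\end{table}

\section{Mathematics of Circular Convolution}

This section only fixes the definitions needed to state the theorem.

\subsection{Single-channel convolution}

For $x\in\R^n$ and $v\in\R^d$, the circular convolutions of $x$ with $v$ and with its flip $\overline v$ are
\begin{equation}\label{eq:conv}
(x\cv v)[t]=\sum_{a=0}^{d-1}v[a]\,x[t-a],\qquad
(x\cv\overline v)[t]=\sum_{a=0}^{d-1}v[a]\,x[t+a].
\end{equation}
These are the conventions of \cite[Section~2]{Yin}, on which \cite{YHC} builds. Both operations are bilinear in $(x,v)$. If $\delta_a\in\R^d$ is the unit impulse at position $a$, they are opposite shifts, so
\begin{equation}\label{eq:impulse}
(x\cv\overline{\delta_a})\cv\delta_a=x .
\end{equation}

\subsection{Multi-channel convolution}

The decoder kernel $\nu(\tilde\Psi)\in\R^{dq\times p}$ is the matrix whose $(j,l)$ block is $\tilde\psi_j^l/d$. For $Z\in\R^{n\times p}$ and $Y\in\R^{n\times q}$, the encoder and decoder convolutions are defined column by column:
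\begin{equation}\label{eq:mimo}
\bigl(Z\cv\overline\Psi\bigr)_j=\sum_{k=1}^p z_k\cv\overline{\psi_j^k},\qquad
\bigl(Y\cv\nu(\tilde\Psi)\bigr)_l=\frac1d\sum_{j=1}^q y_j\cv\tilde\psi_j^l ,
\end{equation}
where $1\le j\le q$ and $1\le l\le p$.

\section{Main Contribution: Reduction to Unit Impulses}

We first prove the theorem and then draw its consequences. Nothing after the first proof is needed for the theorem itself.

\subsection{The expansion theorem}

As in \cite{YHC}, the bases may be redundant and non-orthogonal, and the duals are arbitrary.

\begin{theorem}[\textbf{Deep Convolutional Framelets Expansion} \cite{YHC}]\label{thm:main}
Let $\Phi,\tilde\Phi\in\R^{n\times m}$ and $\Psi,\tilde\Psi\in\R^{pd\times q}$ satisfy the frame conditions
\begin{equation}\label{eq:frame}
\tilde\Phi\Phi^\top=I_n,\qquad \Psi\tilde\Psi^\top=I_{pd}.
\end{equation}
Then every $Z\in\R^{n\times p}$ satisfies
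\begin{equation}\label{eq:main}
Z=(\tilde\Phi C)\cv\nu(\tilde\Psi),\qquad\text{where}\quad C=\Phi^\top\bigl(Z\cv\overline\Psi\bigr).
\end{equation}
The expansion of a single-channel signal $f\in\R^n$ is the case $p=1$.
\end{theorem}

\begin{proof}
Fix an output channel $l$. Since $\tilde\Phi\Phi^\top=I_n$, definition \eqref{eq:mimo} shows that the $l$-th column of $(\tilde\Phi C)\cv\nu(\tilde\Psi)$ is
\[
\frac1d\sum_{j=1}^q B(\psi_j,\tilde\psi_j),\qquad\text{where}\quad
B(u,v)=\sum_{k=1}^p\bigl(z_k\cv\overline{u^k}\bigr)\cv v^l .
\]
Since $B$ is bilinear and $\Psi\tilde\Psi^\top=I_{pd}$, the filters can be replaced by the standard basis $(e_r)$ of $\R^{pd}$:
\begin{equation}\label{eq:swap}
\sum_{j}B(\psi_j,\tilde\psi_j)=\sum_{r,s}(\Psi\tilde\Psi^\top)_{rs}\,B(e_r,e_s)=\sum_r B(e_r,e_r).
\end{equation}
Each $e_r$ is a unit impulse in one block and zero in the others. If that block is the $l$-th, which happens for $d$ values of $r$, then $B(e_r,e_r)=z_l$ by \eqref{eq:impulse}. Otherwise $B(e_r,e_r)=0$. The sum is therefore $d\,z_l$, and the column is $z_l$.
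\end{proof}

\begin{remark}[\textbf{Framelet form}]
In \cite{YHC} the theorem is deduced from an expansion in the vectors $\tilde\phi_i\cv\tilde\psi_j^l$. Here that expansion is a consequence. Substituting $\tilde\Phi c_j=\sum_i c_{ij}\tilde\phi_i$ in \eqref{eq:main} gives $z_l=\frac1d\sum_{i,j}c_{ij}\,\tilde\phi_i\cv\tilde\psi_j^l$, and by \eqref{eq:conv},
\[
c_{ij}=\sum_{k,t,a}\phi_i[t]\,\psi_j^k[a]\,z_k[t+a]=\sum_{k}\langle z_k,\phi_i\cv\psi_j^k\rangle .
\]
\end{remark}

\begin{remark}[\textbf{Images}]
For periodic $n_1\times n_2$ images, let $t$ in \eqref{eq:conv} range over the pixels and $a$ over a window of $d=d_1d_2$ offsets. The proof is unchanged, and the same holds in any dimension.
\end{remark}

\subsection{Properties of pooling and bias}

The replacement \eqref{eq:swap} does not use the non-local frame condition, so we can see what happens without it. Let $S$ be the cyclic shift, $(Sx)[t]=x[t+1]$.

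\begin{proposition}[\textbf{Arbitrary Linear Pooling}]\label{prp:pool}
Assume only that $\Psi\tilde\Psi^\top=I_{pd}$, and put $P=\tilde\Phi\Phi^\top$. With $C$ as in \eqref{eq:main},
\begin{equation}\label{eq:spin}
(\tilde\Phi C)\cv\nu(\tilde\Psi)=\frac1d\sum_{a=0}^{d-1}S^{-a}PS^aZ .
\end{equation}
\end{proposition}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with the bilinear map $B(u,v)=\sum_k\bigl(P(z_k\cv\overline{u^k})\bigr)\cv v^l$. The impulse $\delta_a$ in block $l$ now contributes $S^{-a}PS^az_l$, and the other blocks still contribute zero.
\end{proof}

\begin{remark}
The right side of \eqref{eq:spin} is the cycle spinning of $P$ in the sense of Coifman and Donoho \cite{CD}. A link between overlapping patch transforms and cycle spinning is noted in \cite{PB}. For example, with average pooling of pairs and even $n$ and $d$, the output at $t$ is $(f[t-1]+2f[t]+f[t+1])/4$. This confirms the low-pass behaviour described in \cite[Section~4.1]{YHC}, although the output is written there as $Pf$, without the average over shifts.
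\end{remark}

Next we add biases $b_{enc}\in\R^q$ and $b_{dec}\in\R^p$. The encoder and decoder become
\begin{equation}\label{eq:ED}
E(Z)=\Phi^\top\bigl(Z\cv\overline\Psi+1_nb_{enc}^\top\bigr),\qquad
D(C)=(\tilde\Phi C)\cv\nu(\tilde\Psi)+1_nb_{dec}^\top .
\end{equation}

\begin{proposition}[\textbf{Matched Bias} \cite{YHC}]\label{prp:bias}
Under \eqref{eq:frame}, $D\circ E$ is the identity if and only if
\begin{equation}\label{eq:bias}
b_{dec}[l]=-\frac1d\sum_{j=1}^q b_{enc}[j]\,1_d^\top\tilde\psi_j^l,\qquad l=1,\dots,p.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{ap:bias}. Formula \eqref{eq:bias} agrees with the operator form of the matched bias in \cite{YHC}. The coordinate form in the arXiv version of that paper omits the factor $1/d$.

\subsection{ReLU nonlinearity and depth}

Let $\rho(x)=\max(x,0)$, applied entrywise, be the rectified linear unit (ReLU). Take a layer with filters $\Psi_+,\tilde\Psi_+$ and encoder bias $b_+$ that satisfies \eqref{eq:frame} and \eqref{eq:bias}. Its \emph{opposite-phase layer} keeps $\Phi$, $\tilde\Phi$ and $b_{dec}$, and uses
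\[
\Psi=\begin{bmatrix}\Psi_+&-\Psi_+\end{bmatrix},\qquad
\tilde\Psi=\begin{bmatrix}\tilde\Psi_+&-\tilde\Psi_+\end{bmatrix},\qquad
b_{enc}^\top=\begin{bmatrix}b_+^\top&-b_+^\top\end{bmatrix}.
\]
This is the concatenated ReLU of Shang et al.\ \cite{Shang}, as used in \cite{YHC}.

\begin{proposition}[\textbf{Multi-Layer PR under ReLU} \cite{YHC}]\label{prp:relu}
Let $(E_i,D_i)$, $1\le i\le L$, be opposite-phase layers of compatible sizes. For an input $X_0$, define
\[
X_i=\rho\bigl(E_i(X_{i-1})\bigr),\qquad \hat X_L=X_L,\qquad
\hat X_{i-1}=D_i\bigl(\rho(\hat X_i)\bigr)\qquad(1\le i\le L).
\]
Then $\hat X_0=X_0$.
\end{proposition}

The passage from the linear case uses the idea of \cite{YHC}. We include it in Appendix~\ref{ap:relu} to show that the deep nonlinear statement needs no lifting either.

\section{Discussions}

\subsection{Comparison with earlier proofs}\label{sec:compare}

The shortest earlier proof known to us is that of Yin et al.\ \cite[Section~2]{Yin}, adapted to dual frames and applied channel by channel. With everything inessential removed, it introduces two operators, the Hankel lifting $\hank$ and the anti-diagonal average $\hank^\dag$. It then verifies three identities,
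\[
Z\cv\overline\Psi=\hank(Z)\Psi,\qquad
\hank^\dag(\hank(Z))=Z,\qquad
\hank^\dag(Y\tilde\Psi^\top)=Y\cv\nu(\tilde\Psi),
\]
and applies $\hank^\dag$ to $\hank(Z)=\tilde\Phi\Phi^\top\hank(Z)\Psi\tilde\Psi^\top$. In \cite{YHC} the last two identities are derived from an orthonormal basis of the space of Hankel matrices and the adjoint formula for convolution.

From our point of view, $\hank$ and $\hank^\dag$ are the encoder and decoder whose filters are unit impulses. The middle identity is thus the trivial case of the theorem. The two outer identities serve to carry general filters into the lifted space and back. Bilinearity makes that transfer unnecessary, so neither operator has to be defined and neither outer identity has to be proved. The only convolution we evaluate is \eqref{eq:impulse}. We also avoid the adjoint formula and block matrices of \cite{YeSung}, and the Fourier analysis of filter bank theory. All of these arguments are elementary, and the gain lies in how little has to be set up and checked.

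\subsection{Where Hankel matrices remain useful}

The replacement \eqref{eq:swap} needs $\Psi\tilde\Psi^\top=I_{pd}$, and hence $q\ge pd$. With fewer channels, \cite{YHC} relates the network to low-rank approximation of $\hank(Z)$. Those results concern the Hankel matrix itself. They are separate from the expansion theorem, and we do not claim to simplify them.

\section{Conclusions}

We proved the deep convolutional framelets expansion directly from the definition of convolution, which answers both questions of the Introduction. No auxiliary representation is required. The local frame condition makes the linear network equivalent to one that shifts, pools, unpools, shifts back and averages. The non-local frame condition then makes each term of that average equal to the input.

\appendix

\section{Proof of Proposition~\ref{prp:bias}}\label{ap:bias}

By linearity, $\tilde\Phi\Phi^\top=I_n$ and Theorem~\ref{thm:main},
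\[
D(E(Z))-Z=(1_nb_{enc}^\top)\cv\nu(\tilde\Psi)+1_nb_{dec}^\top .
\]
Since $1_n\cv v=(1_d^\top v)1_n$, the $l$-th column of the right side is
\[
\Bigl(\frac1d\sum_{j}b_{enc}[j]\,1_d^\top\tilde\psi_j^l+b_{dec}[l]\Bigr)1_n .
\]
All these columns vanish exactly when \eqref{eq:bias} holds. \qed

\section{Proof of Proposition~\ref{prp:relu}}\label{ap:relu}

Let $(E,D)$ be the opposite-phase layer built from $(E_+,D_+)$. For an input $X$, put $C=E_+(X)$. By \eqref{eq:mimo} and \eqref{eq:ED}, we have $E(X)=[\,C,\,-C\,]$ and $D([\,U,\,V\,])=D_+(U-V)$ for all $U,V$ of the size of $C$. Since $\rho(C)-\rho(-C)=C$, Proposition~\ref{prp:bias} gives
\[
D\bigl(\rho(E(X))\bigr)=D_+(C)=X .
\]
Hence $D_i(X_i)=X_{i-1}$ for $1\le i\le L$. For these $i$ the matrix $X_i$ is nonnegative, so $\hat X_i=X_i$ implies $\hat X_{i-1}=D_i(X_i)=X_{i-1}$. Downward induction from $i=L$ yields $\hat X_0=X_0$. \qed

\end{document}
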